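\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Quantum Query Bounds for Finite-Horizon\\ Reinforcement Learning Under a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in reinforcement learning is to find an $\varepsilon$-optimal policy of a Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$ by querying a simulator. The best known quantum algorithm makes $\Ot(H^{2.5}S\sqrt A/\varepsilon)$ queries, whether or not the MDP depends on time, and the best known lower bound is smaller by a factor of $H$. We close this gap in both cases. For time-independent MDPs and $\varepsilon\le1$ we give an algorithm with $\Ot(\min\{H^{1.5}SA,H^{2}S\sqrt A\}/\varepsilon)$ queries, which saves a factor between $\sqrt H$ and $H$. We prove a matching lower bound under mild conditions on $S$ and $\varepsilon$. For time-dependent MDPs we extend the known upper bound to every accuracy and prove that it is optimal. The algorithm estimates value functions on all dyadic time scales and amortises the search over actions across time steps.
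\end{abstract}

\section{Introduction}

In reinforcement learning, an agent has to act well in an environment whose dynamics it does not know. The usual model of the environment is a Markov Decision Process (MDP)~\cite{Put}. When the agent has a simulator, the cost of learning is the number of simulator calls~\cite{KS}.

A quantum computer can run the simulator in superposition. This speeds up both operations in a Bellman update, the average over next states and the maximum over actions~\cite{Wang,Luo,ADL,Dor}. It has remained open how much of this work can be shared between the $H$ updates of a finite-horizon problem. In this work we answer that question with a faster algorithm and matching lower bounds.

\subsection{Problem Setup}

A finite-horizon MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions and, for each time $h\in[H]:=\{0,\dots,H-1\}$, a reward function $r_h:\cS\times\cA\to[0,1]$ and a transition kernel $p_h(\cdot|s,a)$. It is \emph{time-independent} if $r_h=r$ and $p_h=p$ for all $h$. A policy $\pi=(\pi_h)_{h\in[H]}$ assigns a possibly random action to each time and state. Its value functions and the optimal value functions are
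\[
V_h^{\pi,H}(s)=\Ex^\pi\Big[\sum_{t=h}^{H-1}r_t(s_t,a_t)\,\Big|\,s_h=s\Big],\qquad V_h^{*,H}(s)=\max_\pi V_h^{\pi,H}(s).
\]
We call $\pi$ \emph{$\varepsilon$-optimal} if $V_0^{\pi,H}(s)\ge V_0^{*,H}(s)-\varepsilon$ for every $s$. For an infinite-horizon discounted MDP the objective is $\sum_{t\ge0}\gamma^tr_t(s_t,a_t)$, and we write $\Gamma=(1-\gamma)^{-1}$.

\paragraph{Quantum setting.} The model is that of~\cite{Wang,Luo,Dor}. Rewards are known, and the kernels are available through unitaries
\[
\mathcal Q_{p_h}:|s\rangle|a\rangle|\bar0\rangle\mapsto\sum_{s'\in\cS}\sqrt{p_h(s'|s,a)}\,|s\rangle|a\rangle|s'\rangle|\mathrm{garbage}(s,a,s')\rangle .
\]
A \emph{query} is a use of such a unitary or its inverse, possibly controlled. Our lower bounds also allow $h$ to be in superposition.

\subsection{Previous Works}

Classically, time-independent finite-horizon MDPs have sample complexity $\widetilde\Theta(H^3SA/\varepsilon^2)$ for small $\varepsilon$~\cite{Azar,Sid}. Time-dependent ones can be solved with $\Ot(H^4SA/\varepsilon^2)$ samples~\cite{Li}. The first bound is smaller because one batch of samples serves all time steps.

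Wang et al.~\cite{Wang} began the quantum study of the problem, for discounted MDPs. For finite horizons, Luo et al.~\cite{Luo} and Ambainis, Doriguello and Lim~\cite{ADL} obtained $\Ot(\min\{H^{2.5}SA,H^3S\sqrt A\}/\varepsilon)$ queries, and Luo et al.\ proved a lower bound of $\widetilde\Omega(H^{1.5}S\sqrt A/\varepsilon)$.

The closest work to ours, and to our knowledge the state of the art, is by Doriguello~\cite{Dor}. It places variance-sensitive mean estimation inside maximum finding and reaches $\Ot(H^{2.5}S\sqrt A/\varepsilon)$ queries for $\varepsilon\le\sqrt H$. The same bound with $\Gamma$ in place of $H$ is proved there for time-dependent discounted MDPs. None of these finite-horizon bounds improves when the MDP is time-independent. The obstacle, pointed out in~\cite{ADL}, is that quantum mean estimation leaves no samples to reuse.

\subsection{Our Results}

Our main result shows that time-independence can be exploited nevertheless.

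\begin{result}[Theorem~\ref{thm:main}]\label{res:1}
For every time-independent finite-horizon MDP and $\varepsilon\in(0,H]$, a quantum algorithm finds an $\varepsilon$-optimal policy with high probability using
\[
\Ot\Big(\frac{\min\{H^{1.5}SA,\;H^2S\sqrt A\}}{\varepsilon}+H^{1.5}S\sqrt A\Big)
\]
queries. The second term can be dropped when $\varepsilon\le1$.
\end{result}

On the whole range $\varepsilon\le\sqrt H$ covered by~\cite{Dor}, this is $\Ot(H^2S\sqrt A/\varepsilon)$, a saving of $\sqrt H$. For $\varepsilon\le1$ and constant $A$ the saving is $H$. Both terms of the minimum are necessary.

\begin{result}[Theorem~\ref{thm:lower}]\label{res:2}
There are constants $c,C>0$ such that time-independent finite-horizon MDPs require $\Omega(\min\{H^{1.5}SA,H^2S\sqrt A\}/\varepsilon)$ queries if $S\ge\min\{A,H\}$ and $\varepsilon\le c$, and also if $S\ge C\log^3H$ and $\varepsilon\le c/\log H$.
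\end{result}

In particular, the earlier lower bound $H^{1.5}S\sqrt A/\varepsilon$ cannot be attained in general. We also show that Result~\ref{res:1} needs time-independence.

\begin{result}[Theorems~\ref{thm:dep} and~\ref{thm:lowerdep}]\label{res:3}
For a constant $c>0$, time-dependent finite-horizon MDPs have quantum query complexity $\widetilde\Theta(H^{2.5}S\sqrt A/\varepsilon)$ for all $\varepsilon\le cH$. Time-dependent discounted MDPs have quantum query complexity $\widetilde\Theta(\Gamma^{2.5}S\sqrt A/\varepsilon)$ for all $\varepsilon\le c\Gamma$.
\end{result}

Table~\ref{tab} collects the bounds. We count queries only and do not claim a matching gate complexity. We also do not claim that Result~\ref{res:1} is tight for $\varepsilon\gg1$.

\begin{table}[t]
\centering
\caption{Quantum query bounds for finding an $\varepsilon$-optimal policy, up to polylogarithmic factors. The ranges of validity of the last column are given in Results~\ref{res:1}--\ref{res:3}.}\label{tab}
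\smallskip
\def\arraystretch{1.7}
\resizebox{\linewidth}{!}{
\begin{tabular}{|l|c|c|c|}\hline
Setting & Previous upper bound & Previous lower bound & This work (upper and lower)\\\hline\hline
Time-independent finite-horizon & $H^{2.5}S\sqrt A/\varepsilon$ \cite{Dor} & $H^{1.5}S\sqrt A/\varepsilon$ \cite{Luo} & $\min\{H^{1.5}SA,H^2S\sqrt A\}/\varepsilon$\\\hline
Time-dependent finite-horizon & $H^{2.5}S\sqrt A/\varepsilon$ \cite{Dor} & $H^{1.5}S\sqrt A/\varepsilon$ \cite{Luo} & $H^{2.5}S\sqrt A/\varepsilon$\\\hline
Time-dependent discounted & $\Gamma^{2.5}S\sqrt A/\varepsilon$ \cite{Dor} & $\Gamma^{1.5}S\sqrt A/\varepsilon$ \cite{Wang} & $\Gamma^{2.5}S\sqrt A/\varepsilon$\\\hline
\end{tabular}}
\end{table}

\subsection{Review of Techniques}

Like the variance-reduced value iteration of Sidford et al.~\cite{Sid}, our algorithm runs in epochs that halve the error $\Delta$. It keeps upper bounds $U_n$ on the optimal $n$-step values, with nonnegative Bellman slacks $\beta_n(s,a)$. An epoch approximately solves the MDP that has these slacks as costs. Since the costs are nonnegative, a constant relative error in them is harmless, as in scaling algorithms for shortest paths~\cite{Gab}. Two further steps give the improvement.

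\paragraph{Sharing mean estimation.} In a time-independent MDP we can arrange that $0\le U_{n+1}-U_n\le1$. We write $U_n$ as a sum of at most $\log_2H$ dyadic increments, as in a Fenwick tree~\cite{Fen}. All increments in a block of $2^k$ steps are estimated together by the multivariate estimator of Cornelissen, Hamoudi and Jerbi~\cite{CHJ}. Its error depends on the sum of their variances, which we control by a multiscale version of the total-variance bound of~\cite{Azar,Sid}. As a result, for $\Delta\le1$, the \emph{differences} between the slacks of an action within such a block cost $\Ot(2^{k/2}H/\Delta)$ queries. The slacks themselves cost $\Ot(H^{1.5}/\Delta)$ queries for all $H$ steps together. This suffices when $A\le H$.

\paragraph{Sharing the search.} When $A>H$ we cannot afford to do this for every action. However, a completed search at step $m$ certifies a lower bound on the slack of every action, including those it never returned. A cheap estimate of $\beta_n-\beta_m$ transfers that bound to a nearby step $n$. We therefore test an action against blocks of increasing length and discard it once a transferred bound rules it out. The tests run inside variable-time search~\cite{AmbVT,CGJ}, which was used for bandits in~\cite{WYLC}.

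At each step we certify slightly more than we need, by a random geometric margin. By memorylessness, as in perturbed-leader methods~\cite{KV}, an action that survives a test then has a constant chance of improving its lower bound multiplicatively. This can happen only polylogarithmically often per block. The search costs are summed by Cauchy--Schwarz, as in~\cite{DHHM,LL}.

\paragraph{Lower bounds.} We start from the leaking self-loop instances of~\cite{Azar,Wang} and add clock states with shaped rewards~\cite{NHR}. The clocks favour a different group of actions at each step, so a good policy has to solve about $\min\{A,H\}$ search problems per state. A time-dependent MDP can instead hide a fresh search problem at every step, as in the classical bound of~\cite{Dom}. We finish with Ambainis's adversary method~\cite{AmbAdv}.

\section{Preliminaries}

We write $x^+=\max\{x,0\}$. Inequalities between functions are entrywise, and a number also denotes the corresponding constant function. The notation $\Ot$ hides factors polylogarithmic in $H$ (or $\Gamma$), $S$, $A$, $1/\varepsilon$ and the inverse failure probability. As usual, arithmetic uses enough bits that rounding can be ignored.

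\subsection{Quantum Computation}

Quantum sampling access to a distribution $p$ means access to a unitary that prepares $\sum_\omega\sqrt{p(\omega)}|\omega\rangle$, and to its inverse. Garbage registers are treated as part of the sample $\omega$. We use two known results.

\begin{fact}[Multivariate mean estimation {\cite[Theorem~3.4]{CHJ}}]\label{fact:mean}
Let $\theta,\delta\in(0,1)$, and let $Z_1,\dots,Z_d$ be known real functions on a finite probability space to which we have quantum sampling access. With $\theta^{-1}\operatorname{polylog}(d/(\theta\delta))$ queries one can compute $\widetilde\mu_1,\dots,\widetilde\mu_d$ such that, with probability at least $1-\delta$,
\[
\max_i|\widetilde\mu_i-\Ex Z_i|\le\theta\Big(\sum_{i}\operatorname{Var}Z_i\Big)^{1/2}.
\]
The variances need not be known.
\end{fact}

\begin{fact}[Amplitude amplification and estimation \cite{BHMT}]\label{fact:amp}
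Let $\mathsf B$ be a unitary such that a flagged component of $\mathsf B|\bar0\rangle$ has norm $\sin\vartheta$, with $\vartheta\in(0,\pi/2]$. For odd $M$, a circuit with $M$ uses of $\mathsf B^{\pm1}$ multiplies this component by $\sin(M\vartheta)/\sin\vartheta$. Moreover, $O(t^{-1}\log(1/\delta))$ uses suffice to estimate $\vartheta$ within $t$ with probability at least $1-\delta$.
\end{fact}

\begin{lemma}[Relative error]\label{lem:rel}
In Fact~\ref{fact:mean}, suppose that every $Z_i$ takes values in $[1,M]$, and let $\alpha\in(0,1)$. Then $\alpha^{-1}\sqrt{dM}\operatorname{polylog}(dM/(\alpha\delta))$ queries suffice to estimate every $\mu_i=\Ex Z_i$ within $\alpha\mu_i$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Keep bounds $b_i\ge\mu_i$, starting from $b_i=M$. Since $\operatorname{Var}(Z_i/b_i)\le M\mu_i/b_i^2\le M$, Fact~\ref{fact:mean} applied to $(Z_i/b_i)_i$ with $\theta=\alpha/(4\sqrt{dM})$ gives $|\widetilde\mu_i-\mu_i|\le\alpha b_i/4$. Replace $b_i$ by $\widetilde\mu_i+\alpha b_i/4\in[\mu_i,\mu_i+b_i/2]$. After $\lceil\log_2M\rceil$ rounds we have $b_i\le2\mu_i+1\le3\mu_i$. One more round gives the estimates, and a union bound over the rounds finishes the proof.
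\end{proof}

A \emph{test} is a unitary, controlled on an action register $|a\rangle$, that acts on its own workspace and accepts by setting a flag qubit. By deferring measurements, any quantum algorithm with input $a$ and a fixed query bound becomes a test. The next lemma is a form of variable-time amplification~\cite{AmbVT,CGJ}. We include a proof because we need it for tests with a promise gap and without advance knowledge of the cost.

\begin{lemma}[Search with a sequence of tests]\label{lem:search}
Consider tests with query costs $c_1,\dots,c_J\ge1$ and unknown sets $F,X_1,\dots,X_J\subseteq\cA$, and put $X_0=\cA$. Let $\delta_1=c\delta^2/(AJ)$ for a small absolute constant $c$. Suppose test $j$ accepts each $a\in F$ with probability at least $1-\delta_1$, and each $a\notin X_j$ with probability at most $\delta_1$. There is an algorithm that, with probability at least $1-\delta$, makes at most
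\[
\operatorname{poly}(J,\log(A/\delta))\sum_{j=1}^Jc_j\sqrt{1+|X_{j-1}|}
\]
queries and returns either an element of $X_J$ or \textsc{none}, the latter only if $F=\emptyset$.
\end{lemma}
\begin{proof}
Add a dummy action that every test accepts. Run tests $1,\dots,j$ on the unnormalised vector $\sum_a|a\rangle$, and let $|\psi_j\rangle$ be the component in which all of them accept. Then $q_j=\|\psi_j\|^2$ satisfies $1\le q_j\le|X_j|+2$. Put $T=\sum_jc_j\sqrt{q_{j-1}}$. We construct circuits $\mathsf A_j$, of cost $C_j$, whose accepting component is $g_j|\psi_j\rangle$ with
\begin{equation}\label{eq:gain}
g_j\sqrt{q_j}\ge1/(10\sqrt J).
\end{equation}
The circuit $\mathsf A_0$ prepares the uniform superposition, so $C_0=0$.

Let $\mathsf B_j$ be $\mathsf A_{j-1}$ followed by test $j$. Its accepting norm is $\sin\vartheta=g_{j-1}\sqrt{q_j}\ge g_{j-1}$. Estimate $\vartheta$ within $t=1,\frac12,\frac14,\dots$ until the estimate is at least $3t$, and add $t$ to it. This stops at the latest when $t\le\vartheta/4$, and gives $\widehat\vartheta\in[\vartheta,2\vartheta]$. By~\eqref{eq:gain} it takes $O(\log(AJ))$ rounds. Let $M$ be the largest odd integer not exceeding $\max\{1,1/(\widehat\vartheta\sqrt J)\}$, and let $\mathsf A_j$ be the amplification of $\mathsf B_j$ with $M$ uses. Then $1/(6\sqrt J)\le M\vartheta\le\pi/2$, which gives~\eqref{eq:gain}.

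Either $M=1$ or $M\vartheta\le1/\sqrt J$, so $g_j\ge(1-\frac1{6J})Mg_{j-1}$. Also $C_j=M(C_{j-1}+c_j)$. Hence
\[
\frac{C_j}{g_j}\le\Big(1-\frac1{6J}\Big)^{-1}\frac{C_{j-1}+c_j}{g_{j-1}},\qquad \frac{c_j}{g_{j-1}}\le10\sqrt J\,c_j\sqrt{q_{j-1}} .
\]
By induction, $C_j/g_j$ and $(C_{j-1}+c_j)/g_{j-1}$ are at most $12\sqrt J\,T$. The second quantity bounds the cost of estimating $\vartheta$, up to logarithmic factors. Since $g_J\le1$, we also have $C_J\le12\sqrt J\,T$.

Finally, run and measure $\mathsf A_J$ a total of $O(J\log(3/\delta))$ times. Return an accepted action other than the dummy if one appears, and \textsc{none} otherwise. If $F\ne\emptyset$ then $q_J\ge3/2$, so each run produces such an action with probability $g_J^2(q_J-1)\ge1/(300J)$. Each run produces one outside $X_J$ with probability at most $A\delta_1$. A union bound completes the proof.
\end{proof}

\subsection{Background on Markov Decision Processes}

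We index time by the number of remaining steps. Let $v_n^\pi=V^{\pi,H}_{H-n}$ and $v_n^*=V^{*,H}_{H-n}$, and let $d_n=\pi_{H-1-n}$ be the decision rule used when $n+1$ steps remain. Until Section~\ref{sec:dep} the MDP is time-independent.

For $f:\cS\to\mathbb R$, let $\mu_{s,a}(f)$ and $\sigma_{s,a}(f)$ be the mean and the variance of $f$ under $p(\cdot|s,a)$. For every real $c$,
\begin{equation}\label{eq:var}
\sigma_{s,a}(f)\le\mu_{s,a}((f-c)^2)=\mu_{s,a}(f^2)-c^2+2c\,(c-\mu_{s,a}(f)).
\end{equation}
The Bellman operator $(\cL f)(s)=\max_a\{r(s,a)+\mu_{s,a}(f)\}$ is monotone and commutes with adding constants. We have $v_0^*=0$ and $v^*_{n+1}=\cL v_n^*$. A \emph{trajectory} of length $N\le H$ of a deterministic policy starts at a fixed state $s_N$. For $n=N-1,\dots,0$ it visits the pair $z_n=(s_{n+1},d_n(s_{n+1}))$ and moves to $s_n\sim p(\cdot|z_n)$.

A sequence $U=(U_0,\dots,U_H)$ of functions on $\cS$ is a \emph{supersolution} if $U_0=0$ and $\cL U_n\le U_{n+1}$ for all $n\in[H]$. Then $U_n\ge v_n^*\ge0$, and the \emph{slacks}
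\[
\beta_n(s,a)=U_{n+1}(s)-r(s,a)-\mu_{s,a}(U_n)
\]
are nonnegative. Along a trajectory they telescope:
\begin{equation}\label{eq:tele}
\Ex\sum_{n<N}\beta_n(z_n)=U_N(s_N)-v_N^\pi(s_N).
\end{equation}
An \emph{envelope} is a supersolution that also satisfies $U_n\le U_{n+1}\le U_n+1$.

\begin{lemma}[Smoothing]\label{lem:smooth}
If $W$ is a supersolution, then $U_n=\min_{0\le m\le H}\{W_m+(n-m)^+\}$ defines an envelope with $U_n\le W_n$.
\end{lemma}
\begin{proof}
Clearly $U_n\le W_n$ and $U_0=0$. Each term of the minimum has increments in $[0,1]$ as a function of $n$, so the minimum does too. For $m\ge1$,
\[
W_m+(n+1-m)^+\ge\cL\big(W_{m-1}+(n-(m-1))^+\big)\ge\cL U_n .
\]
For $m=0$ we have $W_0+n+1\ge\cL(W_0+n)\ge\cL U_n$. Thus $U_{n+1}\ge\cL U_n$.
\end{proof}

Suppose now that $H=2^K$ with $K\ge1$. A \emph{block of level $k$} is a set $I=\{j2^k,\dots,(j+1)2^k-1\}\subseteq[H]$. Let $I_k(n)$ be the one that contains $n$, and let $I^\circ=I\setminus\{\min I\}$. For $m\ge1$, let $m^\flat$ be $m$ with its lowest nonzero binary digit cleared. For each $i<k$, exactly $2^{k-i-1}$ elements $m\in I^\circ$ have $m-m^\flat=2^i$. Therefore
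\begin{equation}\label{eq:dyadic}
\sum_{m\in I^\circ}(m-m^\flat)=\frac{k2^k}2,\qquad\sum_{m\in I^\circ}(m-m^\flat)^2\le\frac{4^k}2 .
\end{equation}
For an envelope $U$ put $D_m=U_m-U_{m^\flat}$, so that $0\le D_m\le m-m^\flat$. For every $n\in I$, the function $U_n-U_{\min I}$ is a sum of at most $k$ of the $D_m$ with $m\in I^\circ$. Define
\[
\phi_I(s,a)=\frac1{|I|}\sum_{m\in I^\circ}\sigma_{s,a}(D_m),\qquad\Phi_n(s,a)=\sum_{k=1}^K\phi_{I_k(n)}(s,a).
\]
A single value of $\Phi_n$ can be of order $H$. The next lemma shows that its average along any trajectory is polylogarithmic.

\begin{lemma}[Multiscale total variance]\label{lem:tv}
For every envelope and every trajectory, $\Ex\sum_{n<N}\Phi_n(z_n)\le3K^2H$.
\end{lemma}
\begin{proof}
Fix a block $I$ of level $k$ with $l=\min I<N$. Let $l'=\min\{l+2^k,N\}$ and $\kappa_I=\Ex[U_{l'}(s_{l'})-U_l(s_l)]$. For $m\in I$ define
\[
\nu_m(s,a)=U_m(s)+1-\mu_{s,a}(U_m)\ge\beta_m(s,a)\ge0 .
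\]
The kernel is the same at every step, so $\nu_m$ telescopes along the trajectory. Using $U_l\le U_m\le U_{l'}+(m-l')^+$,
\[
\Ex\sum_{n=l}^{l'-1}\nu_m(z_n)=\Ex[U_m(s_{l'})-U_m(s_l)]+l'-l\le\kappa_I+2^k .
\]
Let $m\in I^\circ$ and $j=m-m^\flat\le2^k$. We have $D_m(s)-\mu_{s,a}(D_m)=\nu_m(s,a)-\nu_{m^\flat}(s,a)\le\nu_m(s,a)$. Apply~\eqref{eq:var} with $f=D_m$ and $c=D_m(s_{n+1})\in[0,j]$, and sum over $n$:
\[
\Ex\sum_{n=l}^{l'-1}\sigma_{z_n}(D_m)\le\Ex[D_m(s_l)^2-D_m(s_{l'})^2]+2j(\kappa_I+2^k)\le j(2\kappa_I+3\cdot2^k).
\]
By~\eqref{eq:dyadic}, $\Ex\sum_{n=l}^{l'-1}\phi_I(z_n)\le k(\kappa_I+\frac32 2^k)$. Over the blocks of level $k$, the numbers $\kappa_I$ telescope to $U_N(s_N)\le H$ and the lengths add up to at most $H$. So level $k$ contributes at most $\frac52kH$. Sum over $k\le K$.
\end{proof}

\section{Optimal Policies for Time-Independent Finite-Horizon MDPs}\label{sec:main}

This section proves Result~\ref{res:1}.

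\begin{theorem}\label{thm:main}
Let $\langle\cS,\cA,p,r,H\rangle$ be a time-independent finite-horizon MDP, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a deterministic policy $\pi$ and functions $V_h$ such that
\[
V_h^{*,H}-\varepsilon\le V_h\le V_h^{\pi,H}\le V_h^{*,H}\qquad\text{for all }h\in[H].
\]
It makes
\[
\Ot\Big(\frac{\min\{H^{1.5}SA,\;H^2S\sqrt A\}}{\varepsilon}+H^{1.5}S\sqrt A\Big)
\]
queries.
\end{theorem}

The guarantee covers every number of remaining steps. We may therefore round $H$ up to $2^K$ with $K\ge1$ and keep only the last decision rules. For a large absolute constant $C$, an epoch with error bound $\Delta$ uses the parameters
\begin{equation}\label{eq:par}
\delta_0=\Big(\frac{\delta}{HSA\lceil1/\varepsilon\rceil}\Big)^{C},\quad R=\Big\lceil\log_2\frac1{\delta_0}\Big\rceil,\quad\lambda=R+4,\quad\alpha=\frac1{8\lambda},\quad\eta=\frac{\Delta}{64\lambda K^2H}.
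\end{equation}
The slack table and the subroutine \textsc{Search} are defined in Section~\ref{sec:tests}.

\begin{algorithm}[t]
\caption{Policies for time-independent finite-horizon MDPs}\label{alg:main}
\begin{algorithmic}[1]
\Require Rewards $r$, oracle $\mathcal Q_p$, horizon $H=2^K$, accuracy $\varepsilon$, failure probability $\delta$.
\Ensure An $\varepsilon$-optimal deterministic policy and value estimates.
\State $\Delta\gets H$; $U_n\gets n$ for $0\le n\le H$; choose $d_0,\dots,d_{H-1}$ arbitrarily
\While{$\Delta>\varepsilon$}\Comment{one epoch}
\State Set $\eta$ by~\eqref{eq:par} and $E_0\gets0$; if $A\le H$, compute the slack table
\For{$n=0,\dots,H-1$ and, for each $n$, every $s\in\cS$}\Comment{step $(n,s)$}
\State Draw and store independent integers $\rho_n(s,a)\ge0$, $a\in\cA$, with $\Pr[\rho_n(s,a)\ge j]=2^{-j}$
\State $\tau\gets-\Delta$; $B\gets1$
\Repeat
\State $B\gets2B$; $\tau'\gets\Delta+2\eta$; $a^*\gets\bot$
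\While{$\tau'-\tau>\eta$}
\State $\tau''\gets\eta\lfloor(\tau+\tau')/(2\eta)\rfloor$
\State Run \textsc{Search}$(n,s,\tau'')$, interrupting it if it needs more than $B$ queries
\If{it returns \textsc{none}}
\State $\tau\gets\tau''$
\Else
\State $\tau'\gets\tau''$; $a^*\gets$ the returned action, or $\bot$ if interrupted
\EndIf
\EndWhile
\Until{$a^*\ne\bot$}
\State $\tau_n(s)\gets\tau$; $E_{n+1}(s)\gets\tau^+$; $d_n(s)\gets a^*$
\EndFor
\State Replace $U$ by the smoothing (Lemma~\ref{lem:smooth}) of $U-E$; $\Delta\gets\Delta/2$
\EndWhile
\State \Return $\pi_h=d_{H-1-h}$ and $V_h=U_{H-h}-\varepsilon$ for $h\in[H]$
\end{algorithmic}
\end{algorithm}

\subsection{Halving the Error}

Consider an epoch that starts with an envelope satisfying $U_n\le v_n^*+\Delta$ for all $n$. It computes corrections $E_0=0,E_1,\dots,E_H$. Define the \emph{tolerance}
\begin{equation}\label{eq:w}
w_n(s,a)=\eta\Big(1+\Phi_n(s,a)+\frac{H}{\Delta^2}\sigma_{s,a}(E_n)\Big).
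\end{equation}
We will show that step $(n,s)$ achieves
\begin{align}
0\le E_{n+1}(s)&\le\beta_n(s,a)+\mu_{s,a}(E_n)&&\text{for all }a\in\cA,\label{eq:A}\\
E_{n+1}(s)&\ge\tfrac78\beta_n(s,a)+\mu_{s,a}(E_n)-\lambda w_n(s,a)&&\text{for }a=d_n(s).\label{eq:B}
\end{align}
The upper bound in~\eqref{eq:A}, for all $s$, says that $\cL(U_n-E_n)\le U_{n+1}-E_{n+1}$. So if~\eqref{eq:A} holds at all steps before $n$, induction gives
\begin{equation}\label{eq:E}
0\le E_m\le U_m-v_m^*\le\Delta\qquad\text{for all }m\le n .
\end{equation}

\begin{lemma}\label{lem:half}
If~\eqref{eq:A} and~\eqref{eq:B} hold at every step, then $U-E$ is a supersolution and $U_N-E_N\le v_N^\pi+\Delta/2$ for all $N\le H$, where $\pi$ is the policy with decision rules $d_n$.
\end{lemma}
\begin{proof}
The first claim was just noted. Fix a trajectory of $\pi$ of length $N$. Let $b=\Ex\sum_{n<N}\beta_n(z_n)$ and $\xi=(U_N-E_N-v_N^\pi)(s_N)$. By~\eqref{eq:tele}, $\xi=b-E_N(s_N)$, so $b\le\xi+\Delta$.

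Inequality~\eqref{eq:var} with $c=E_{n+1}(s_{n+1})\in[0,\Delta]$ and~\eqref{eq:A} give
\[
\sigma_{z_n}(E_n)\le\mu_{z_n}(E_n^2)-E_{n+1}(s_{n+1})^2+2\Delta\beta_n(z_n).
\]
Since $E_0=0$, summing yields $\Ex\sum_{n<N}\sigma_{z_n}(E_n)\le2\Delta b$. Together with Lemma~\ref{lem:tv},
\[
\lambda\,\Ex\sum_{n<N}w_n(z_n)\le\lambda\eta H\Big(4K^2+\frac{2b}\Delta\Big)\le\frac\Delta{16}+\frac b{32}.
\]
Summing~\eqref{eq:B} along the trajectory now gives $E_N(s_N)\ge\frac78b-\frac{\Delta}{16}-\frac b{32}$. Hence
\[
\xi\le\frac{\Delta}{16}+\frac5{32}b\le\frac\Delta{16}+\frac5{32}(\xi+\Delta),
\]
and so $\xi\le7\Delta/27\le\Delta/2$.
\end{proof}

\subsection{Testing Actions}\label{sec:tests}

Fix a step $(n,s)$ and drop $s$ from the notation. For a threshold $\tau$ define
\[
y_n(a,\tau)=\tau-\mu_a(E_n),\qquad u_n(a,\tau)=w_n(a)+\alpha\,y_n(a,\tau)^+,
\]
\[
x_n(a,\tau)=y_n(a,\tau)+\rho_n(a)\,u_n(a,\tau).
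\]
Call $\tau$ \emph{safe} at step $n$ if $x_n(a,\tau)\le\beta_n(a)$ for all $a$. For~\eqref{eq:A} it would be enough to have $y_n\le\beta_n$. The random margin $\rho_nu_n$ serves to make later steps cheaper.

In this subsection and the next we assume that all $\rho$ drawn so far are at most $R$, that all earlier thresholds $\tau_m$ were safe at their steps, and that~\eqref{eq:E} holds. The function $x_n(a,\cdot)$ is increasing with slope at most $1+R\alpha\le2$. Since $\eta\le w_n(a)$,
\begin{equation}\label{eq:shift}
x_n(a,\tau+\eta)\le x_n(a,\tau)+2w_n(a).
\end{equation}

The earlier steps provide lower bounds $\ell_{n,m}(a)\le\beta_m(a)$, namely
\[
\ell_{n,m}(a)=\begin{cases}(x_m(a,\tau_m)-w_m(a))^+&\text{if }m<n,\\0&\text{if }m\ge n.\end{cases}
\]
Transferring them to step $n$ gives lower bounds on $\beta_n(a)$:
\[
L_{n,k}(a)=\max_{m\in I_k(n)}\{\ell_{n,m}(a)+\beta_n(a)-\beta_m(a)\}\quad(1\le k\le K),\qquad L_{n,K+1}(a)=\beta_n(a).
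\]
These numbers are not stored. Each test estimates them afresh from the stored $U$, $E_m$, $\tau_m$ and $\rho_m$. The actions that level $k$ may fail to rule out are
\[
X_{n,k}(\tau)=\{a:x_n(a,\tau)\ge L_{n,k}(a)-2w_n(a)\}\quad(1\le k\le K+1),\qquad X_{n,0}(\tau)=\cA .
\]

\begin{lemma}\label{lem:test}
Let $\delta_1\in(0,1)$. For each $1\le k\le K+1$ there is a test of cost
\[
c_k=\Ot\big(2^{k/2}(H/\Delta+\sqrt H)\big)
\]
that, except with probability $\delta_1$, accepts $a$ if $x_n(a,\tau)>\beta_n(a)$ and rejects $a$ if $a\notin X_{n,k}(\tau)$.

Moreover, $\Ot(SAH^{1.5}/\Delta)$ queries at the start of the epoch produce, except with probability $\delta_0$, a \emph{slack table} with which test $K+1$ costs only $\Ot(\sqrt H)$ at every step.
\end{lemma}
\begin{proof}
Fix $a$ and drop it from the notation too. For $k\le K$ let $I=I_k(n)$ and $P=\{m\in I:m\le n\}$. For $k=K+1$ let $I=[H]$ and $P=\{n\}$. The test makes three estimations, each with failure probability $\delta_1/3$.

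\emph{Tolerances.} For independent samples $s',s''$ we have $\sigma(f)=\frac12\Ex(f(s')-f(s''))^2$. So for $m\in P$, the number $w_m/\eta$ is the mean of a known function of $(s',s'')$. By~\eqref{eq:dyadic} and~\eqref{eq:E}, this function takes values between $1$ and $1+\sum_{j=1}^K2^j/4+H/2\le2H$. In particular,
\begin{equation}\label{eq:wrange}
\eta\le w_m\le2H\eta .
\end{equation}
Lemma~\ref{lem:rel} gives estimates with $|\widetilde w_m-w_m|\le\alpha w_m$ for all $m\in P$, using $\Ot(\sqrt{|P|H})$ queries.

\emph{Corrections.} By~\eqref{eq:w}, $\sigma(E_m)\le\Delta^2w_m/(\eta H)$. Hence $\sigma(E_m/\widetilde w_m)\le4\Delta^2/(\eta^2H)=\Ot(H)$. With $\Ot(\sqrt{|P|H})$ queries, Fact~\ref{fact:mean} estimates the means of $(E_m/\widetilde w_m)_{m\in P}$ within $1/16$. This gives each $\mu(E_m)$ within $w_m/8$. For any threshold $t$ and any $|c|\le1$, we can therefore evaluate $x_m(t)+cw_m$ with error at most
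\begin{equation}\label{eq:xerr}
(1+R\alpha)w_m/8+(R+1)\alpha w_m\le w_m/2 .
\end{equation}

\emph{Slacks.} Apply Fact~\ref{fact:mean} to $(D_m)_{m\in I^\circ}$ with $\theta=\eta/(4K\sqrt{|I|})$. This takes $\Ot(\sqrt{|I|}\,H/\Delta)$ queries, and each $\mu(D_m)$ is obtained within $\eta\sqrt{\phi_I}/(4K)\le w_n/(4K)$. For $m\in I$,
\[
\beta_n-\beta_m=U_{n+1}(s)-U_{m+1}(s)-\mu(U_n-U_m),
\]
and $U_n-U_m$ is a signed sum of at most $2K$ of the estimated increments. We thus obtain every such difference within $w_n/2$. If $I=[H]$, we also obtain $\beta_n$ itself within $w_n/2$, because $U_0=0$.

\emph{Decision.} Let $\widetilde x$ be the estimate of $x_n(\tau)+w_n$. For $m\in P$ with $m<n$, let $\widetilde\ell_m$ be the positive part of the estimate of $x_m(\tau_m)-w_m/2$. For $m\ge n$ let $\widetilde\ell_m=0$. By~\eqref{eq:xerr} and the safety of $\tau_m$, we have $\ell_{n,m}\le\widetilde\ell_m\le\beta_m$. Substitute the estimates into the definition of $L_{n,k}$ and call the result $\widetilde L$. Then
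\[
x_n(\tau)+\tfrac12w_n\le\widetilde x\le x_n(\tau)+\tfrac32w_n,\qquad L_{n,k}-\tfrac12w_n\le\widetilde L\le\beta_n+\tfrac12w_n .
\]
Accept if and only if $\widetilde x\ge\widetilde L$. If $x_n(\tau)>\beta_n$, the test accepts. If it accepts, then $x_n(\tau)\ge L_{n,k}-2w_n$.

For $I=[H]$, the third estimation does not depend on $n$, $E$ or $\tau$. The slack table stores its outcome for every pair $(s,a)$, each computed with failure probability $\delta_0/(SA)$. Test $K+1$ then needs only the first two estimations, with $|P|=1$.
\end{proof}

We define \textsc{Search}$(n,s,\tau)$ as the algorithm of Lemma~\ref{lem:search} with failure probability $\delta_0$ and $F=\{a:x_n(a,\tau)>\beta_n(a)\}$. If $A>H$ it uses tests $1,\dots,K+1$. If $A\le H$ it uses only test $K+1$, with the slack table. Unless it fails, it returns an action in $X_{n,K+1}(\tau)$, or it returns \textsc{none} and $\tau$ is safe. It does so within $T_n(\tau)$ queries, where
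\begin{equation}\label{eq:T}
T_n(\tau)=\Ot\Big(\sum_{k=1}^{K+1}c_k\sqrt{1+|X_{n,k-1}(\tau)|}\Big)\ \text{ if }A>H,\qquad T_n(\tau)=\Ot(\sqrt{AH})\ \text{ if }A\le H .
\end{equation}
The sets $X_{n,k}(\tau)$ grow with $\tau$, so the bound $T_n$ is nondecreasing. An interrupted call counts as failed if its uninterrupted run would have failed.

\subsection{Finding the Threshold}

\begin{lemma}\label{lem:step}
If no call to \textsc{Search} fails, then step $(n,s)$ ends with a safe threshold $\tau_n$, satisfies~\eqref{eq:A} and~\eqref{eq:B}, and makes $\Ot(T_n(\tau_n+\eta))$ queries.
\end{lemma}
\begin{proof}
All thresholds are multiples of $\eta$, since $\Delta/\eta$ is an integer. The initial threshold is safe, because~\eqref{eq:wrange} gives $x_n(a,-\Delta)\le-\Delta+2RH\eta<0$. So $\tau$ is always safe, and it never decreases. By~\eqref{eq:E}, a safe threshold satisfies
\[
\tau\le\min_a\{\beta_n(a)+\mu_a(E_n)\}=U_{n+1}(s)-\cL(U_n-E_n)(s)\le U_{n+1}(s)-v^*_{n+1}(s)\le\Delta .
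\]
The minimum is nonnegative, so $E_{n+1}(s)=\tau_n^+$ satisfies~\eqref{eq:A}.

Each binary search ends with $\tau'=\tau+\eta\le\Delta+\eta$. Hence \textsc{Search} was run at $\tau+\eta$ with the current budget $B$, and $a^*$ is the outcome of that run. If $a^*=\bot$, then $B<T_n(\tau+\eta)$. As $T_n$ is bounded and nondecreasing, the loop ends with $B\le2T_n(\tau_n+\eta)$. The step makes $O(B\log(\Delta/\eta))$ queries in total.

The returned action $a$ lies in $X_{n,K+1}(\tau_n+\eta)$. Write $y=y_n(a,\tau_n)$. Safety gives $y^+\le\beta_n(a)$. By~\eqref{eq:shift},
\[
\beta_n(a)\le x_n(a,\tau_n)+4w_n(a)\le y+\lambda u_n(a,\tau_n)\le y+\lambda w_n(a)+\tfrac18\beta_n(a).
\]
Since $E_{n+1}(s)\ge\tau_n=y+\mu_a(E_n)$, this proves~\eqref{eq:B}.
\end{proof}

\subsection{Amortising the Searches}

It remains to show that few actions reach the expensive tests. For $1\le k\le K$ let
\[
Y_{n,k}(\tau)=\{a:x_n(a,\tau)\ge L_{n,k}(a)+2u_n(a,\tau)\}.
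\]
If $\tau$ is certified to be safe, these actions gain a substantially better lower bound. The next lemma shows that they make up a constant fraction of the surviving actions, up to an additive logarithm. The one after it shows that no action gains often.

\begin{lemma}\label{lem:conc}
Fix $k$, $\tau$ and the history before step $(n,s)$. Except with probability $\delta_0$ over the draw of $\rho_n$, either some $\rho_n(a)$ exceeds $R$ or
\begin{equation}\label{eq:conc}
|X_{n,k}(\tau+\eta)|\le128\big(|Y_{n,k}(\tau)|+\ln(1/\delta_0)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $X'=\{a:x_n(a,\tau)\ge L_{n,k}(a)-4u_n(a,\tau)\}$. If all $\rho_n(a)\le R$, then $X_{n,k}(\tau+\eta)\subseteq X'$ by~\eqref{eq:shift}. The history determines $y_n$, $u_n$ and $L_{n,k}$. So there are fixed reals $t_a$ such that $a\in X'$ exactly when $\rho_n(a)\ge t_a$, and $a\in Y_{n,k}(\tau)$ exactly when $\rho_n(a)\ge t_a+6$.

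Let $\chi_a\ge\chi'_a$ be the indicators of these two events. The geometric law gives $\Ex\chi'_a\ge\Ex\chi_a/64$. Checking the three possible values of $(\chi_a,\chi_a')$ shows that
\[
e^{\chi_a/128-\chi'_a}\le1+\chi_a/120-0.6\,\chi'_a ,
\]
and the right side has expectation at most $1$. By independence over $a$, we get $\Ex\exp(|X'|/128-|Y_{n,k}(\tau)|)\le1$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose that in an epoch all $\rho_n(a)\le R$ and all $\tau_n$ are safe. For every action $a$ and every block $I$ of level $k$, at most $O(\alpha^{-1}\log(H/\eta))=\Ot(1)$ steps $n\in I$ have $a\in Y_{n,k}(\tau_n)$.
\end{lemma}
\begin{proof}
Drop $a$ from the notation. Let $b=\min_{m\in I}\beta_m$ and
\[
Z_n=b+\max_{m\in I}\{\ell_{n,m}-\beta_m\}.
\]
This sequence is nondecreasing in $n$. Since $0\le\ell_{n,m}\le\beta_m$, it satisfies $0\le Z_n\le b\le H$. For $n\in I$ we have $L_{n,k}=Z_n+\beta_n-b\ge Z_n$.

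Suppose $a\in Y_{n,k}(\tau_n)$, and write $x,y,u$ for the values of $x_n,y_n,u_n$ at $\tau_n$. Then $\ell_{n+1,n}\ge x-u\ge L_{n,k}+u$, so
\[
Z_{n+1}\ge b+\ell_{n+1,n}-\beta_n\ge Z_n+u .
\]
We have $u\ge\eta$, and also $Z_n\le L_{n,k}\le x\le y^++Ru\le2u/\alpha$. Therefore $Z_{n+1}\ge\max\{\eta,(1+\alpha/2)Z_n\}$. This can happen at most $1+\log_{1+\alpha/2}(H/\eta)$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Success probability.} We count the following as failures: a draw $\rho_n(s,a)>R$; a wrong slack table; a failed call to \textsc{Search}; and a violation of~\eqref{eq:conc} at some step, for some $k$ and some multiple $\tau$ of $\eta$ in $[-\Delta,\Delta]$. We include all such $\tau$ because $\tau_n$ depends on $\rho_n$. Until the first failure, Lemmas~\ref{lem:smooth}, \ref{lem:half} and~\ref{lem:step} maintain the assumptions of the preceding subsections. Up to that point there are at most $(HSAR\lceil1/\varepsilon\rceil)^{O(1)}$ such events, and each is the first failure with probability at most $\delta_0$. For large enough $C$ in~\eqref{eq:par}, no failure occurs with probability at least $1-\delta$. We assume this from now on. Halting the algorithm when it exceeds the bound proved below makes that bound hold on every run.

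\emph{Correctness.} The initial $U$ is an envelope with $U_n\le v_n^\pi+\Delta$. By Lemmas~\ref{lem:step}, \ref{lem:half} and~\ref{lem:smooth}, each epoch restores this property with the new policy and with $\Delta$ halved. At the end, $v_n^\pi\le v_n^*\le U_n\le v_n^\pi+\varepsilon$ for all $n$. This is the stated guarantee.

\emph{Query complexity.} There are $\lceil\log_2(H/\varepsilon)\rceil$ epochs, each with $\Delta>\varepsilon$. If $A\le H$, then by Lemmas~\ref{lem:test} and~\ref{lem:step} and by~\eqref{eq:T}, an epoch costs $\Ot(SAH^{1.5}/\Delta+SH\sqrt{AH})$.

Let $A>H$, and fix an epoch and a state. There are $H/2^k$ blocks of level $k$. So~\eqref{eq:conc} and Lemma~\ref{lem:progress} give
\[
\sum_{n\in[H]}\big(1+|X_{n,k}(\tau_n+\eta)|\big)=\Ot\big(H+AH/2^k\big)=\Ot\big(AH/2^k\big)
\]
for $1\le k\le K$. The same bound is trivial for $k=0$. By~\eqref{eq:T} and Cauchy--Schwarz,
\[
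\sum_{n\in[H]}T_n(\tau_n+\eta)=\Ot\bigg(\sum_{k=1}^{K+1}2^{k/2}\Big(\frac H\Delta+\sqrt H\Big)\sqrt{H\cdot\frac{AH}{2^k}}\bigg)=\Ot\Big(\frac{H^2\sqrt A}{\Delta}+H^{1.5}\sqrt A\Big).
\]
Summing over states and epochs proves the theorem.
\end{proof}

\section{Optimal Policies for Time-Dependent MDPs}\label{sec:dep}

A simpler version of the algorithm handles time-dependent MDPs. For $\varepsilon\le\sqrt H$ and $\varepsilon\le\sqrt\Gamma$, the following bounds are due to Doriguello~\cite{Dor}. Only the larger range of $\varepsilon$ is new.

\begin{theorem}\label{thm:dep}
For time-dependent finite-horizon MDPs and every $\varepsilon\in(0,H]$, the guarantee of Theorem~\ref{thm:main} can be met with $\Ot(H^{2.5}S\sqrt A/\varepsilon)$ queries. For time-dependent discounted MDPs and every $\varepsilon\in(0,\Gamma]$, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using $\Ot(\Gamma^{2.5}S\sqrt A/\varepsilon)$ queries.
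\end{theorem}
\begin{proof}
At step $n$, define $\mu$, $\sigma$, $\cL$ and $\beta_n$ with $p_{H-1-n}$ and $r_{H-1-n}$. Run Algorithm~\ref{alg:main} without smoothing and without a slack table, with $K=1$ in~\eqref{eq:par} and with $\Phi_n(s,a)=\sigma_{s,a}(U_n)/H$. The sequence $U$ is now a supersolution with values in $[0,H]$.

Apply~\eqref{eq:var} with $f=U_n$ and $c=U_{n+1}(s_{n+1})$. Since $c\le H$ and $c-\mu_{z_n}(U_n)\ge0$, telescoping gives $\Ex\sum_{n<N}\sigma_{z_n}(U_n)\le2H^2$. So the conclusion of Lemma~\ref{lem:tv} holds, and with it Lemma~\ref{lem:half}.

\textsc{Search} uses only the last test of Lemma~\ref{lem:test}. Its first two estimations are unchanged, because $w_n/\eta$ is still the mean of a known function with values in $[1,2H]$. For the third, estimate $\mu_{s,a}(U_n)$ by Fact~\ref{fact:mean} with $\theta=\eta/(2\sqrt H)$. The error is at most $\eta\sqrt{\Phi_n}/2\le w_n/2$. The test costs $\Ot(H^{1.5}/\Delta+\sqrt H)=\Ot(H^{1.5}/\Delta)$. By Lemma~\ref{lem:step}, each of the $HS$ steps of an epoch costs $\Ot(\sqrt AH^{1.5}/\Delta)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

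For a discounted MDP, solve the problem with horizon $\lceil\Gamma\ln(2\Gamma/\varepsilon)\rceil$ and rewards $\gamma^tr_t$ to accuracy $\varepsilon/2$, and extend the policy arbitrarily. The omitted rewards are worth at most $\varepsilon/2$.
\end{proof}

\section{Lower Bounds}

In this section $S\ge4$, $A\ge2$ and $H,\Gamma\ge4$. An algorithm must return an $\varepsilon$-optimal policy, possibly a randomised one, with probability at least $2/3$. We start with a direct-sum bound for search, proved by the adversary method~\cite{AmbAdv}.

\begin{lemma}\label{lem:adv}
Let $B\ge2$, and for $x\in[B]^M$ let $O_x$ be a block-diagonal unitary. Suppose that for each $(i,b)\in[M]\times[B]$ there is a block that equals $W^1_{i,b}$ if $x_i=b$ and $W^0_{i,b}$ otherwise, where $\|W^1_{i,b}-W^0_{i,b}\|\le\theta$. Suppose the other blocks do not depend on $x$. If an algorithm outputs $\widehat x$ with $\Pr[\widehat x_i\ne x_i]\le0.45$ for uniform $x$ and $i$, then it makes $\Omega(M\sqrt B/\theta)$ queries to $O_x^{\pm1}$.
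\end{lemma}
\begin{proof}
Choose $x$ and $i$ uniformly, and obtain $x'$ by changing $x_i$ to a uniformly random different value. The law of $(x,x',i)$ is symmetric in $x$ and $x'$. Let $|\psi_x\rangle$ be the current state of the algorithm, with measurements deferred. The quantity $\Psi=\Ex|\langle\psi_x|\psi_{x'}\rangle|$ starts at $1$ and changes only at queries. Let $\Pi_{i,b}$ project onto block $(i,b)$. A query, including an inverse or controlled one, changes $\langle\psi_x|\psi_{x'}\rangle$ by at most
\[
\theta\sum_{b\in\{x_i,x_i'\}}\|\Pi_{i,b}\psi_x\|\,\|\Pi_{i,b}\psi_{x'}\| .
\]
Conditioning on $x$ gives $\Ex\|\Pi_{i,x_i}\psi_x\|^2\le1/M$. Conditioning on $x'$ gives $\Ex\|\Pi_{i,x_i}\psi_{x'}\|^2\le1/(M(B-1))$. By symmetry and Cauchy--Schwarz, a query changes $\Psi$ by at most $2\theta/(M\sqrt{B-1})$.

Let $D$ be the total variation distance between the outputs on $x$ and on $x'$. The event $\widehat x_i=x_i$ shows that $\Ex D\ge0.55-0.45=0.1$. The final states satisfy $|\langle\psi_x|\psi_{x'}\rangle|\le\sqrt{1-D^2}\le1-D^2/2$. So $\Psi\le1-1/200$ at the end.
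\end{proof}

\begin{theorem}\label{thm:lower}
Finding an $\varepsilon$-optimal policy of a time-independent finite-horizon MDP requires
\begin{enumerate}
\item[(a)] $\Omega\big(H^{1.5}S\sqrt{A\min\{S,A,H\}}/\varepsilon\big)$ queries if $\varepsilon\le1/640$;
\item[(b)] $\Omega\big(H^{1.5}S\sqrt{A\min\{A,H\}}/\varepsilon\big)$ queries if $\varepsilon\le1/(640\log_2H)$ and $S\ge C\log^3H$, for an absolute constant $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G_1,\dots,G_J$ be pairwise coprime positive integers with product $G$, such that
\[
G\le\tfrac12\min\{A,H\},\qquad\textstyle\sum_jG_j\le S/2,\qquad\varepsilon\le1/(640J).
\]
We prove a lower bound of $\Omega(H^{1.5}S\sqrt{AG}/\varepsilon)$ and choose the $G_j$ at the end. Put $B=\lfloor A/G\rfloor\ge2$, $q=1/(4H)$ and $\zeta=640\varepsilon/H^2$. Then $\zeta\le1/(JH^2)\le q$.

\emph{The instance.} There is an absorbing state $\bot$. For each $j$ there is a \emph{clock} with states $(j,t)$, $t\in\mathbb Z_{G_j}$, in which every action moves $(j,t)$ to $(j,t+1)$. The remaining $S'\ge S/4$ states are \emph{decision states}. The hidden input has an entry $x_{i,g}\in[B]$ for each decision state $i$ and each $g\in[G]$. At $i$, the action $(g,b)\in[G]\times[B]$ moves
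\begin{itemize}
\item to $(j,g\bmod G_j)$ with probability $q/J$, for each $j$;
\item to $\bot$ with probability $q-\zeta\one[b=x_{i,g}]$;
\item back to $i$ with the remaining probability $1-2q+\zeta\one[b=x_{i,g}]$.
\end{itemize}
The other $A-GB$ actions behave like an action with $g=0$ and $b\ne x_{i,0}$. Let $\chi$ be the indicator function of the states $(j,0)$. The reward is $0$ at $\bot$, and elsewhere it is
\[
r(s,a)=\tfrac12\big(1+\mu_{s,a}(\chi)-\chi(s)\big)\in[0,1].
\]
It does not depend on $x$.

\emph{The oracle.} For each state and action, the oracle applies a unitary that prepares the vector $\sqrt{p(\cdot|s,a)}$. For $(i,(g,b))$ there are two possible vectors, at distance at most $\zeta/\sqrt q+\zeta\le3\zeta\sqrt H$. Fix a unitary that prepares one of them. To prepare the other, follow it by the rotation between the two vectors in the plane they span. The oracle then has the form required by Lemma~\ref{lem:adv}, with $M=S'G$ and $\theta=3\zeta\sqrt H=O(\varepsilon/H^{1.5})$.

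\emph{Optimal actions.} Clock rewards telescope to $v_n^*(j,t)=\frac12(n+\chi(j,t+n)-\chi(j,t))$. Taking $(g,b)$ at $i$ with $n+1$ steps left, and acting optimally afterwards, is therefore worth
\[
\frac{1+qn}2+\frac q{2J}\,\big|\{j:g+n\equiv0\bmod G_j\}\big|+\big(1-2q+\zeta\one[b=x_{i,g}]\big)v_n^*(i).
\]
Under any policy, the process started at $i$ is still at $i$ after at most $H$ steps with probability at least $(1-2q)^H\ge\frac12$. Rewards at $i$ are at least $\frac12$, so $v_n^*(i)\ge n/4$. Let $n\ge H/2$ and $g_n=(-n)\bmod G$. By the Chinese remainder theorem, the unique optimal action is $a_n(i)=(g_n,x_{i,g_n})$. Every other action loses at least
\[
\min\Big\{\frac q{2J},\frac{\zeta H}8\Big\}=\frac{80\varepsilon}H .
\]

\emph{Decoding.} The difference $v_H^*(i)-v_H^\pi(i)$ is the expected sum of the losses of the actions that $\pi$ takes, and all losses are nonnegative. This is~\eqref{eq:tele} with $U=v^*$, which also holds for randomised policies. At each step the process is at $i$ with probability at least $\frac12$. So an $\varepsilon$-optimal policy satisfies, for every $i$,
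\begin{equation}\label{eq:decode}
\sum_{H/2\le n<H}\Pr[d_n(i)\ne a_n(i)]\le H/40 .
\end{equation}
Let $T=G\lfloor H/(2G)\rfloor\in[H/4,H/2]$. As $n$ ranges over $\{H-T,\dots,H-1\}$, each value of $g_n$ occurs equally often. To guess $x_{i,g}$, pick a uniform such $n$ with $g_n=g$, sample an action from $d_n(i)$, and output its second coordinate (anything, if it has none). If the policy is $\varepsilon$-optimal, \eqref{eq:decode} bounds the average error probability by $1/10$. Overall the error probability is at most $\frac13+\frac1{10}<0.45$. Lemma~\ref{lem:adv} now gives $\Omega(S'G\sqrt B/\theta)=\Omega(H^{1.5}S\sqrt{AG}/\varepsilon)$ queries.

\emph{The clocks.} For (a), take $J=1$ and $G=\lfloor\min\{S,A,H\}/2\rfloor$. For (b), let $G^*=\min\{A,H\}/2$. Take the longest initial run of odd primes whose product is at most $G^*$. Add to it the largest power of two, possibly $1$, that keeps the product at most $G^*$. Then $G>G^*/2$ and $J\le1+\log_3G^*\le\log_2H$. Every $G_j$ is at most the $J$-th odd prime, which is $O(J^2)$. Hence $\sum_jG_j=O(\log^3H)$.
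\end{proof}

\begin{theorem}\label{thm:lowerdep}
Time-dependent finite-horizon MDPs require $\Omega(H^{2.5}S\sqrt A/\varepsilon)$ queries if $\varepsilon\le H/2560$. Time-dependent discounted MDPs require $\Omega(\Gamma^{2.5}S\sqrt A/\varepsilon)$ queries if $\varepsilon\le\Gamma/12800$.
\end{theorem}
\begin{proof}
Keep $q$ and $\zeta$ as above. The condition on $\varepsilon$ says that $\zeta\le q$. Use the absorbing state $\bot$ with reward $0$, and $S-1$ decision states with reward $\frac12$. The hidden input has an entry $x_{i,n}\in[A]$ for each decision state $i$ and each $n$ with $H/2\le n<H$. With $n+1$ steps left, action $b$ moves from $i$ to $\bot$ with probability $q-\zeta\one[b=x_{i,n}]$, or with probability $q$ if $n<H/2$. Otherwise it stays at $i$.

As before, $v_n^*(i)\ge n/4$. So for $n\ge H/2$ every action other than $x_{i,n}$ loses at least $80\varepsilon/H$, and~\eqref{eq:decode} holds with $a_n(i)=x_{i,n}$. There are $\lfloor H/2\rfloor\ge H/4$ such $n$. Sampling the guess for $x_{i,n}$ from $d_n(i)$ thus has average error probability at most $\frac13+\frac1{10}$. Lemma~\ref{lem:adv} with $M=(S-1)\lfloor H/2\rfloor$, $B=A$ and $\theta=3\zeta\sqrt H$ proves the first claim.

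For the second, take this instance with $H=\lfloor\Gamma\rfloor\ge4\Gamma/5$ and accuracy $4\varepsilon\le H/2560$. Multiply the reward at time $t<H$ by $\gamma^{H-t}$. From time $H$ on, let all states be absorbing with reward $0$. The discounted value of every policy is then $\gamma^H\ge\frac14$ times its finite-horizon value. So an $\varepsilon$-optimal discounted policy is $4\varepsilon$-optimal in the finite-horizon instance.
\end{proof}

\end{document}
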